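\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}

\begin{document}
\begin{frontmatter}

\title{The exact growth threshold for consistent estimation of nonstationary ARH(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The operator $\rho$ of an autoregressive Hilbertian process of order one is estimated from a single trajectory, without stationarity. The innovations are nondegenerate martingale differences with bounded conditional variance. Almost surely on the event $\sum_n(1+\|X_n\|^2)^{-1}=\infty$, an explicit estimator converges pointwise to $\rho$. Its diagonal componentwise version converges in the trace norm when $\rho$ differs from a known operator by a trace operator. The event has probability one for every power-bounded $\rho$. These results are sharp. In infinite dimension, and for nondecreasing bounds, consistent estimation over the class $\E\|X_n\|^2=O(m_n)$ is possible if and only if $\sum_n1/m_n=\infty$. Over the class $\|\rho^n\|=O(w_n)$, it is possible if and only if $\sum_n1/(nw_n^2)=\infty$. The first equivalence remains true when the innovations are restricted to Gaussian strong white noise.
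\end{abstract}

\begin{keyword}
Functional time series \sep nonexistence of consistent estimators \sep strong-consistency \sep trace norm \sep unit roots

\medskip
\noindent\textit{2020 Mathematics Subject Classification} Primary 62M10; 62R10. Secondary 60F15; 47B10
\end{keyword}
\end{frontmatter}

\section{Introduction.}

The autoregressive Hilbertian process of order one (ARH(1) process), $X_n=\rho(X_{n-1})+\varepsilon_n$, is the basic model for temporally dependent functional data. Its theory is developed in the monographs by Bosq \cite{Bosq} and by Horv\'ath and Kokoszka \cite{HK}. Bosq proved that the componentwise estimator of $\rho$ is strongly-consistent in the operator norm. Rates and limit laws were obtained by Guillas \cite{Guillas} and Mas \cite{Mas}, and H\"ormann and Kidzi\'nski \cite{HKi} proved weak consistency with a data-driven truncation. For Tikhonov regularization, see Caponera and Panaretos \cite{CP} and the recent minimax analysis by Mas and Roche \cite{MR}.

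Our starting point is the note by Ruiz-Medina and \'Alvarez-Li\'ebana \cite{RA}. It studies strong-consistency in the trace norm, for bounded observations and under conditions on the spectral gaps of the autocovariance operator. It also proposes a diagonal estimator, built from an empirical singular value decomposition. Like the works above, it assumes that $\|\rho^k\|<1$ for some $k$, so that the process is stationary.

In finite dimension, this assumption is unnecessary. Under mild conditions on the noise, least squares is strongly-consistent whatever the unit roots may be, provided that the explosive eigenvalues have one-dimensional eigenspaces (Lai and Wei \cite{LW83}; Duflo, Senoussi and Touati \cite{DST}; see Sarkar and Rakhlin \cite{SR} for finite-sample bounds). In particular, polynomial growth of any order is harmless. For functional data, the unit root literature mainly concerns nonstationarity confined to a finite-dimensional subspace; see Hu and Park \cite{HP} for estimation, and Beare and Seo \cite{BS} and Franchi and Paruolo \cite{FP} for representation theory. This leaves out the functional random walk, and the unitary dynamics that describe transport and waves.

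This paper determines how much growth is compatible with consistent estimation in infinite dimension. The innovations are nondegenerate martingale differences with bounded conditional variance. For nondecreasing sequences $m_n,w_n\ge1$, Theorem \ref{main} states that
\begin{align*}
\rho\text{ is estimable over }\{\E\|X_n\|^2=O(m_n)\}&\iff\sum_n\frac1{m_n}=\infty,\\
\rho\text{ is estimable over }\{\|\rho^n\|=O(w_n)\}&\iff\sum_n\frac1{nw_n^2}=\infty.
\end{align*}
Thus all contractions can be estimated, and growth of $\|\rho^n\|$ like $(\ln n)^{1/2}$ is allowed, while growth like $(\ln n)^{1/2+\epsilon}$ is not.

When the series diverges, an explicit estimator that does not use $m_n$ or $w_n$ converges pointwise, almost surely. If $\rho$ is a trace perturbation of a known operator, a diagonal version converges in the trace norm. When the series converges, no estimator of one particular matrix entry of $\rho$ is consistent, even in probability. This is so although $\rho$ is identifiable and the law of the innovations is known. The counterexample for the first equivalence has i.i.d.\ Gaussian innovations, while that for the second has dependent ones. We know of no earlier result giving either threshold, or consistency for all power-bounded operators.

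The paper is organized as follows. The model and the estimators are defined in Section \ref{s2}. Their strong-consistency is the subject of Section \ref{s3}, which also treats compact operators with unit and explosive roots. Section \ref{s4} gives the impossibility result and the two thresholds. All proofs are collected in Section \ref{s5}.

\section{Preliminaries.}\label{s2}

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space. The symbol $\|\cdot\|$ denotes its norm, and also the norm of the space $\mathcal L(H)$ of bounded operators. For $1\le p\le\infty$, $(\Sc_p,\|\cdot\|_p)$ is the Schatten class. Thus $\Sc_1$ consists of the trace operators and $\Sc_\infty$ of the compact ones. We write $(x\otimes y)(f)=\langle x,f\rangle y$. Inequalities between self-adjoint operators refer to their quadratic forms.

Let $(\F_n)_{n\ge0}$ be a filtration, let $X_0$ be $\F_0$-measurable with $\E\|X_0\|^2<\infty$, and let
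\begin{equation}\label{model}
X_n=\rho(X_{n-1})+\varepsilon_n,\qquad n\ge1,
\end{equation}
where $\rho\in\mathcal L(H)$ is arbitrary.

\medskip\noindent\textbf{Assumption A1.} The sequence $(\varepsilon_n)$ is adapted, $\E(\varepsilon_n|\F_{n-1})=0$, and $\E(\|\varepsilon_n\|^2|\F_{n-1})\le\sigma^2$ for a constant $\sigma$.

\medskip\noindent\textbf{Assumption A2.} Put $\chi_n=(\varepsilon_n\otimes\varepsilon_n)/(1+\|\varepsilon_n\|^2)$. There is a nonrandom operator $\Sigma\ge0$ such that $\E(\chi_n|\F_{n-1})\ge\Sigma$ for all $n$, and
\[
\bigcap_{j\ge0}\ker(\Sigma\rho^{\star j})=\{0\}.
\]

A strong white noise is a centered i.i.d.\ sequence with finite second moment. For such a noise, $\Sigma=\E\chi_1$ has the same kernel as the covariance operator $C_\varepsilon$. Hence both assumptions hold if $C_\varepsilon$ is injective and $X_0$ is independent of the noise. For the stationary process in \cite{Bosq,RA}, \textbf{Assumption A2} says exactly that $C_X=\sum_j\rho^jC_\varepsilon\rho^{\star j}$ is injective, which is the usual identifiability condition.

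Fix a known operator $\rho_0\in\mathcal L(H)$. The classical choice is $\rho_0=0$, while $\rho_0=I$ gives models with infinitely many stochastic trends. From $X_0,\dots,X_n$ and weights $a_t\in(0,1]$, form
\begin{gather*}
s_n=\sum_{t=0}^{n-1}a_t,\qquad V_n=\sum_{t=0}^{n-1}a_tX_t\otimes X_t,\qquad W_n=V_n+s_n^{5/6}I,\\
K_n=\Big[\sum_{t=0}^{n-1}a_tX_t\otimes(X_{t+1}-\rho_0X_t)\Big]W_n^{-1}.
\end{gather*}
Let $K_n=\sum_j\nu_{n,j}\,\psi_{n,j}\otimes\widetilde\psi_{n,j}$ be a measurably chosen singular value decomposition, with $\nu_{n,1}\ge\nu_{n,2}\ge\cdots$. The estimators are
\begin{equation}\label{est}
\widetilde\rho_n=\rho_0+K_n,\qquad
\widehat\rho_n=\rho_0+\sum_{j\le k_n}\nu_{n,j}\,\psi_{n,j}\otimes\widetilde\psi_{n,j},\qquad k_n=\lceil s_n^{1/3}\rceil .
\end{equation}
The diagonal form of $\widehat\rho_n$ is taken from \cite{RA}. Here the decomposition is applied after weighting and regularization, and no result of \cite{RA} is needed. Finally, put
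\[
M_n=\sum_{t=0}^{n-1}a_tX_t\otimes\varepsilon_{t+1}.
\]

\section{Strong-consistency in the trace norm without stationarity}\label{s3}

The following deterministic lemma reduces consistency to two properties of the trajectory.

\begin{lemma}\label{det}
Suppose that $s_n\to\infty$, and that

\noindent\textbf{(a)} $\|M_nW_n^{-1/2}\|_2^2=o(s_n^{1/2})$;

\noindent\textbf{(b)} every bounded sequence $(f_n)$ in $H$ with $\langle V_nf_n,f_n\rangle=o(s_n)$ tends weakly to zero.

\noindent Then $\widetilde\rho_n(x)\to\rho(x)$ for every $x\in H$. If $\rho-\rho_0\in\Sc_p$ for some $1\le p\le\infty$, then also $\|\widehat\rho_n-\rho\|_p\to0$.
\end{lemma}

We now normalize each observation by its own size. Downweighting large regressors is a familiar device in finite dimension (see Bercu and Duflo \cite{BD}; So and Shin \cite{SS}).

\begin{theorem}\label{upper}
Under \textbf{Assumptions A1--A2}, take $a_t=(1+\|X_t\|^2)^{-1}$. Almost surely on the event
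\begin{equation}\label{event}
\sum_{n\ge0}\frac1{1+\|X_n\|^2}=\infty,
\end{equation}
the following assertions hold:

\noindent\textbf{(i)} $\widetilde\rho_n(x)\to\rho(x)$ for every $x\in H$.

\noindent\textbf{(ii)} If $\rho-\rho_0\in\Sc_p$, $1\le p\le\infty$, then $\|\widehat\rho_n-\rho\|_p\to0$.
\end{theorem}

\begin{corollary}\label{cor}
Under \textbf{Assumption A1}, the event (\ref{event}) has probability one in each of the following cases, where $m_n,w_n\ge1$ are nondecreasing:

\noindent\textbf{(i)} $\E\|X_n\|^2=O(m_n)$ and $\sum_n1/m_n=\infty$.

\noindent\textbf{(ii)} $\|\rho^n\|=O(w_n)$ and $\sum_n1/(nw_n^2)=\infty$. This includes every power-bounded $\rho$.
\end{corollary}

In particular, $\widehat\rho_n$, with $\rho_0=0$, is strongly-consistent in the trace norm for every identifiable stationary ARH(1) process with $\rho\in\Sc_1$. Boundedness, fourth moments and spectral gaps are not required.

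When $\rho$ is compact, growth takes place in finitely many directions, and it may be much faster. With different weights, the finite-dimensional theory then extends to the trace norm. Eigenvalues refer to the complexification of $\rho$.

\begin{theorem}\label{compact}
Under \textbf{Assumptions A1--A2}, let $\rho\in\Sc_p$, $1\le p\le\infty$. Suppose that each eigenvalue of modulus greater than one has a one-dimensional eigenspace. Take $\rho_0=0$ and $\ell_n=n-\lfloor\sqrt n\rfloor$, and use the weights $a_t=1$ for $t<\ell_n$ and $a_t=1/n$ for $\ell_n\le t<n$. Then $\|\widehat\rho_n-\rho\|_p\to0$ almost surely.
\end{theorem}

\section{The exact growth threshold}\label{s4}

This section shows that no estimator improves on the conditions of Corollary \ref{cor}. The mechanism is the following. Suppose that the trajectory has a component of size $m_t^{1/2}$ that points in a new orthogonal direction at each time $t$. By perturbing $\rho$ along these directions, any bounded sequence can be added to the other coordinates. The squared Hilbert--Schmidt norm of the perturbation is of order $\sum_t1/m_t$. If this is finite, the added sequence can be a Gaussian one that completes the response to the true innovations to a law that is free of $\rho$. Since the innovations also pass through the perturbation, the construction must be recursive.

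Identify $H$ with the complex space $\bigoplus_{k\ge1}H_k$, endowed with the real part of its inner product. Here $H_1=\mathbb Ce_1$ and $H_2=\mathbb Ce_2$, with $e_1,e_2$ unit vectors. For $k\ge3$, $H_k$ has the orthonormal basis $\{e_{k,t}:0\le t<2^{k+2}\}$. Put $e_{k,t}=0$ for $t\ge2^{k+2}$, and
\[
I_k=\{t:2^k\le t<2^{k+2}\}.
\]
Given positive numbers $c_{k,t}$, nondecreasing in $t$, define a complex-linear weighted shift by
\begin{equation}\label{shift}
Se_1=Se_2=0,\qquad Se_{k,t}=\frac{c_{k,t+1}}{c_{k,t}}\,e_{k,t+1}.
\end{equation}
Two cases are considered:

\medskip\noindent\textbf{Case (m).} $m_n\ge1$ is nondecreasing, $\sum_n1/m_n<\infty$, and $\alpha>1/2$ is given.

\noindent\textbf{Case (w).} $w_n\ge1$ is nondecreasing, and $\sum_n1/(nw_n^2)<\infty$.

\begin{lemma}\label{carrier}
In either case, there exist a shift (\ref{shift}), numbers $b_k>0$ with $\sum_k2^kb_k^{-2}<\infty$, and a process
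\[
u_t=\sum_{k\ge3}u_{k,t}e_{k,t},\qquad u_t=Su_{t-1}+\eta_t,
\]
with the following properties. For $t\in I_k$, $u_{k,t}=\zeta_kb_k$, where $|\zeta_k|=1$. The vectors $u_0$ and $\eta_t$ have no component along $e_{k,s}$ when $s\in I_k$. Moreover:

\noindent\textbf{(m)} $\eta_t=0$, $u_0$ is nonrandom, $\|u_n\|^2=O(m_n)$, and $\|S^n\|\le(n+1)^\alpha$.

\noindent\textbf{(w)} $u_0=0$, $(\eta_t)$ is a martingale difference sequence with $\|\eta_t\|\le1$, and $\|S^n\|\le2w_n$.
\end{lemma}

For a fixed initial value and fixed innovations, let $\Prob_\rho$ be the law of the whole trajectory $(X_n)_{n\ge0}$ in (\ref{model}). Let $d_{TV}(\Prob,\Prob')=\sup_A|\Prob(A)-\Prob'(A)|$.

\begin{proposition}\label{lower}
Let $0<\delta<1$. In either case, there exist $\rho_0\in\mathcal L(H)$, a nonrandom $X_0$, innovations satisfying \textbf{Assumptions A1--A2} with $\Sigma$ injective, and probability measures $\pi_0,\pi_1$ on $\rho_0+\Sc_1$, such that $\langle\rho e_2,e_1\rangle=\theta$ for $\pi_\theta$-almost every $\rho$, and
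\begin{equation}\label{tv}
d_{TV}\Big(\int\Prob_\rho\,\pi_0(d\rho),\int\Prob_\rho\,\pi_1(d\rho)\Big)\le\delta .
\end{equation}
Moreover, for almost every $\rho$ under either measure:

\noindent\textbf{(m)} $\E\|X_n\|^2=O(m_n)$ and $\|\rho^n\|\le3(n+1)^\alpha$. The innovations are a Gaussian strong white noise.

\noindent\textbf{(w)} $X_0=0$ and $\|\rho^n\|\le6w_n$. The innovations are the sum of a Gaussian strong white noise and an independent bounded martingale difference sequence.
\end{proposition}

Distinct operators give distinct laws here, because $\E(X_2|X_1)=\rho(X_1)$ and $X_1$ has full support. Nevertheless, by (\ref{tv}), the entire infinite trajectory says almost nothing about $\theta$. Comparing two mixtures is a classical method (see \cite{Tsy}, Chapter 2). The confounding of noise with many nuisance coefficients goes back to Neyman and Scott \cite{NS}; see Verzelen and Gassiat \cite{VG} for high-dimensional regression.

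\begin{theorem}\label{main}
Let $m_n,w_n\ge1$ be nondecreasing. Let $\mathcal M$ be the class of models (\ref{model}) satisfying \textbf{Assumptions A1--A2} and $\E\|X_n\|^2=O(m_n)$ (respectively, $\|\rho^n\|=O(w_n)$). The following assertions are equivalent:

\noindent\textbf{(i)} $\sum_n1/m_n=\infty$ (respectively, $\sum_n1/(nw_n^2)=\infty$).

\noindent\textbf{(ii)} For every $\rho_0\in\mathcal L(H)$, some estimator of $\rho$ is strongly-consistent in the trace norm for all models in $\mathcal M$ with $\rho-\rho_0\in\Sc_1$.

\noindent\textbf{(iii)} For every $x,y\in H$, some estimator of $\langle\rho x,y\rangle$ is consistent in probability for all models in $\mathcal M$.

\noindent For the class defined by $m_n$, the equivalence still holds if only nonrandom $X_0$ and Gaussian strong white noises with injective covariance are allowed.
\end{theorem}

Theorem \ref{main} concerns whole classes. Subclasses with more structure may allow faster growth, as Theorem \ref{compact} shows. We do not determine the threshold for $\|\rho^n\|$ when the innovations are required to be i.i.d. In that setting, the results above show that $w_n\asymp(\ln n)^{1/2}$ permits consistent estimation, and that $w_n=n^\alpha$, $\alpha>1/2$, does not.

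\section{Proofs of the results}\label{s5}

\subsection*{Proof of Lemma \ref{det}}

Put $K=\rho-\rho_0$, $B_n=s_n^{5/6}W_n^{-1}$ and $N_n=M_nW_n^{-1}$. By (\ref{model}),
\begin{equation}\label{dec}
K_n-K=-KB_n+N_n,\qquad 0\le B_n\le I.
\end{equation}
By \textbf{(a)}, $\|N_n\|_2^2=o(s_n^{-1/3})$. For $x\in H$, the bounded sequence $f_n=B_nx$ satisfies
\[
\langle V_nf_n,f_n\rangle+s_n^{5/6}\|f_n\|^2=s_n^{5/6}\langle x,f_n\rangle .
\]
Hence \textbf{(b)} applies, and $\|f_n\|^2\le\langle x,f_n\rangle\to0$. Together with (\ref{dec}), this proves the first assertion.

Let $K\in\Sc_p$. The $B_n$ are self-adjoint contractions tending pointwise to zero. Approximating $K$ by finite-rank operators therefore gives $\|KB_n\|_p\to0$. In particular, $\|K_n-K\|\to0$. Let $\Pi_n$ be the orthogonal projection onto the span of $\widetilde\psi_{n,j}$, $j\le k_n$. Then
\[
\widehat\rho_n-\rho=-(I-\Pi_n)K-\Pi_nKB_n+\Pi_nN_n .
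\]
The second term tends to zero in $\Sc_p$, and $\|\Pi_nN_n\|_1\le\sqrt{k_n}\|N_n\|_2\to0$. If $\nu_j(K)$ are the singular values of $K$, Weyl's inequality gives
\[
\|(I-\Pi_n)K\|\le\nu_{n,k_n+1}+\|K_n-K\|\le\nu_{k_n+1}(K)+2\|K_n-K\|\to0 .
\]
The $j$th singular value of $(I-\Pi_n)K$ is at most $\nu_j(K)$. For $p<\infty$, dominated convergence then yields $\|(I-\Pi_n)K\|_p\to0$. \hfill$\square$

\subsection*{Proof of Theorem \ref{upper}}

We first record a strong law, valid for any adapted weights $a_t\in(0,1]$. If $(\xi_t)$ are Hilbert-valued martingale differences with $\E(\|\xi_{t+1}\|^2|\F_t)\le Ca_t$, then
\begin{equation}\label{slln}
\Big\|\sum_{t<n}\xi_{t+1}\Big\|=o(s_n^{2/3})\quad\text{a.s. on }\{s_n\to\infty\}.
\end{equation}
Indeed, $s_{t+1}$ is $\F_t$-measurable and $\sum_ta_t(1+s_{t+1})^{-4/3}\le3$. The martingale $\sum_t(1+s_{t+1})^{-2/3}\xi_{t+1}$ is therefore bounded in $L^2$, and Kronecker's lemma applies.

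We work on the event (\ref{event}), which is $\{s_n\to\infty\}$. Since $a_t^2\|X_t\|^2\le a_t$ and $\|\chi_t\|_2\le1$, two applications of (\ref{slln}) in $\Sc_2$ give
\begin{equation}\label{two}
\|M_n\|_2=o(s_n^{2/3}),\qquad\sum_{t<n}a_t\chi_{t+1}\ge s_n\Sigma-o(s_n)I .
\end{equation}
The first relation implies condition \textbf{(a)} of Lemma \ref{det}.

To check \textbf{(b)}, consider
\[
A_t=a_t\big[\rho X_t\otimes\rho X_t+\rho X_t\otimes\varepsilon_{t+1}+\varepsilon_{t+1}\otimes\rho X_t+\chi_{t+1}\big]\le a_tX_{t+1}\otimes X_{t+1}.
\]
Fix an integer $L\ge1$. Let $r_{t+1}=a_t^{1/2}\|\varepsilon_{t+1}\|$ if this number exceeds $L$, and $r_{t+1}=0$ otherwise. If $r_{t+1}=0$, then $a_t/a_{t+1}\le c_L:=1+(\|\rho\|+L)^2$. If $r_{t+1}>0$, then $\|A_t\|\le(1+\|\rho\|)^2r_{t+1}$. In both cases,
\begin{equation}\label{step}
A_t\le c_La_{t+1}X_{t+1}\otimes X_{t+1}+(1+\|\rho\|)^2r_{t+1}I .
\end{equation}
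By \textbf{Assumption A1}, $\E(r_{t+1}|\F_t)\le\sigma^2a_t/L$ and $\E(r_{t+1}^2|\F_t)\le\sigma^2a_t$. So (\ref{slln}) gives $\sum_{t<n}r_{t+1}\le\sigma^2s_n/L+o(s_n)$. Also,
\[
\sum_{t<n}A_t=\rho V_n\rho^\star+M_n\rho^\star+\rho M_n^\star+\sum_{t<n}a_t\chi_{t+1}.
\]
Summing (\ref{step}) and using (\ref{two}), we obtain, almost surely and for all $L$,
\begin{equation}\label{rec}
\rho V_n\rho^\star+s_n\Sigma\le c_LV_{n+1}+\Big(\frac{\sigma^2(1+\|\rho\|)^2}{L}+o(1)\Big)s_nI .
\end{equation}

Let $(f_n)$ be bounded, with $\langle V_nf_n,f_n\rangle=o(s_n)$. Apply (\ref{rec}), at index $n-1$, to $f_n$. Divide by $s_n$, and let first $n$ and then $L$ tend to infinity. This gives
\[
\Sigma^{1/2}f_n\to0,\qquad\langle V_{n-1}\rho^\star f_n,\rho^\star f_n\rangle=o(s_n).
\]
Since $s_{n-j}/s_n\to1$, the argument can be repeated, and $\Sigma^{1/2}\rho^{\star j}f_n\to0$ for every $j$. By \textbf{Assumption A2}, every weak cluster point of $(f_n)$ is zero. Thus \textbf{(b)} holds, and Lemma \ref{det} applies. \hfill$\square$

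\subsection*{Proof of Corollary \ref{cor}}

Let $q_n=\sum_{t=1}^{n-1}1/m_t$. With the weights of Theorem \ref{upper}, the Cauchy--Schwarz inequality gives
\[
q_n^2\le s_n\sum_{t=1}^{n-1}\frac{1+\|X_t\|^2}{m_t^2}.
\]
Hence $\E(1/s_n)=O(1/q_n)\to0$. As $s_n$ increases, $s_n\to\infty$ almost surely, which proves \textbf{(i)}. In case \textbf{(ii)}, orthogonality of martingale differences gives $\E\|X_n\|^2=O(nw_n^2)$, so \textbf{(i)} applies. \hfill$\square$

\subsection*{Proof of Theorem \ref{compact}}

The determinant bound in Step 1 and the argument in Step 2 follow ideas of Lai and Wei \cite{LW82,LW83}. Let $P$ be the spectral projection of $\rho$ for the eigenvalues of modulus greater than one. Its rank $d$ is finite. Put $Q=I-P$ and $Y_t=QX_t$, so that $Y_{t+1}=\rho Y_t+Q\varepsilon_{t+1}$. Asymptotic bounds below hold almost surely, with random constants.

\medskip\noindent\emph{Step 1: the nonexplosive part.} Define
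\[
\bar V_n=\sum_{t<n}Y_t\otimes Y_t,\qquad\bar W_n=\bar V_n+n^{5/6}I,\qquad\bar M_n=\sum_{t<n}Y_t\otimes\varepsilon_{t+1}.
\]
Since $\sum_tt^{-13/12}\E\|\varepsilon_t\|^2<\infty$, we have $\sum_{t\le n}\|\varepsilon_t\|^2=O(n^{13/12})$. Split $Y_t=Y_t'+Y_t''$ according to the spectrum inside and on the unit circle. The powers of $\rho$ decay geometrically on the first spectral subspace, so $\sum_{t\le n}\|Y'_t\|^2=O(n^{13/12})$. The vectors $Y''_t$ lie in a finite-dimensional space and grow at most polynomially.

Put $\gamma_t=\langle\bar W_{t+1}^{-1}Y_t,Y_t\rangle$. The determinant formula for rank-one updates gives
\[
\sum_{q\le t<2q}\gamma_t\le\ln\det(I+q^{-5/6}\bar V_{2q})
\le2q^{-5/6}\sum_{t<2q}\|Y_t'\|^2+O(\ln q)=O(q^{1/4}).
\]
Here we used $\ln\det(I+A+B)\le\operatorname{tr}A+\ln\det(I+B)$ for $A,B\ge0$. Hence $\sum_tt^{-1/3}\gamma_t<\infty$.

The variables $U_t=\|\bar M_t\bar W_t^{-1/2}\|_2^2$ satisfy $\E(U_{t+1}|\F_t)\le U_t+\sigma^2\gamma_t$, because $\bar W_{t+1}\ge\bar W_t$ and $\bar W_{t+1}$ is $\F_t$-measurable. By the Robbins--Siegmund theorem \cite{RS}, if $x_t,y_t\ge0$ are adapted and $\E(x_{t+1}|\F_t)\le x_t+y_t$, then $x_t$ converges a.s.\ on $\{\sum y_t<\infty\}$. Taking $x_t=t^{-1/3}U_t$, we get $U_n=O(n^{1/3})$.

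Next, for $f\in H$,
\[
2|\langle\bar M_n\rho^\star f,Q^\star f\rangle|\le\tfrac12\langle\bar W_n\rho^\star f,\rho^\star f\rangle+2U_n\|Q^\star f\|^2 .
\]
Expand $\sum_{t<n}Y_{t+1}\otimes Y_{t+1}$. Using this bound, and the second relation in (\ref{two}) with unit weights, we find
\begin{equation}\label{rec2}
\tfrac12\rho\bar V_n\rho^\star+nQ\Sigma Q^\star\le\bar V_{n+1}+o(n)I .
\end{equation}

\noindent\emph{Step 2: the explosive part.} Suppose $d\ge1$, and let $R$ be the restriction of $\rho$ to $PH$. The martingale $R^{-t}PX_t$ is bounded in $L^2$ and converges to some $Z$. We claim that $Z,RZ,\dots,R^{d-1}Z$ is almost surely a basis of $PH$.

If it is not, then $\varphi(Z)=0$ for some nonzero real-linear functional $\varphi:H\to\mathbb C$ with $\varphi=\varphi P$, $\varphi\rho=\lambda\varphi$ and $|\lambda|>1$. By hypothesis, there are finitely many such functionals up to scalar multiples. Fix one of norm one, write $\varphi=\langle\varphi_1,\cdot\rangle+\mathrm i\langle\varphi_2,\cdot\rangle$, and let $A=\{\varphi(Z)=0\}$.

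Put $T_t=\sum_{j\ge0}\lambda^{-j}\varphi(\varepsilon_{t+1+j})$. Given $\F_t$, it has mean zero and second moment at most a constant $C$. By Jensen's inequality,
\[
\E(|T_t|\,|\F_t)\ge\E(|\varphi(\varepsilon_{t+1})|\,|\F_t)\ge\langle\Sigma\varphi_1,\varphi_1\rangle+\langle\Sigma\varphi_2,\varphi_2\rangle=:c_0 .
\]
The span of $\varphi_1,\varphi_2$ is $\rho^\star$-invariant, so $c_0>0$ by \textbf{Assumption A2}. On $A$, $T_t$ equals the $\F_t$-measurable variable $-\lambda\varphi(X_t)$. Therefore
\[
\E(|T_t|\mathbf 1_A|\F_t)=|\E(T_t\mathbf 1_A|\F_t)|=|\E(T_t\mathbf 1_{A^c}|\F_t)|.
\]
It follows that $c_0\le2[C\,\Prob(A^c|\F_t)]^{1/2}$. Since $\Prob(A^c|\F_t)\to\mathbf 1_{A^c}$, we get $\Prob(A)=0$, which proves the claim.

\medskip\noindent\emph{Step 3: conclusion.} Write $|f|_n=\|W_n^{1/2}f\|$. For $0\le i<d$ and $n$ large,
\[
|\langle f,PX_{n-d+i}\rangle|\le\big(\sqrt n+\|Y_{n-d+i}\|\big)|f|_n .
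\]
The vectors $R^{-(n-d)}PX_{n-d+i}$ converge to the basis of Step 2. So, for some $C$ and all large $n$,
\[
|\langle f,R^{n-d}z\rangle|\le n^C\|z\|\,|f|_n\qquad(z\in PH,\ f\in H).
\]
Now $\|R^{-j}\|$ decays geometrically and $R^{-t}PX_t$ is bounded. Hence, for some $c>0$, all large $n$ and all $f$,
\begin{equation}\label{kill}
\|P^\star f\|\le e^{-c\sqrt n}|f|_n,\qquad\max_{t<\ell_n}|\langle f,PX_t\rangle|\le e^{-c\sqrt n}|f|_n .
\end{equation}
This is trivially true if $d=0$. Since $Y_t=X_t-PX_t$, it implies $\bar W_{\ell_n}\le3W_n$ for large $n$. Decompose
\[
M_n=\bar M_{\ell_n}+\sum_{t<\ell_n}PX_t\otimes\varepsilon_{t+1}+\frac1n\sum_{\ell_n\le t<n}X_t\otimes\varepsilon_{t+1}.
\]
The map $f\mapsto(n^{-1/2}\langle X_t,W_n^{-1/2}f\rangle)_{\ell_n\le t<n}$ is a contraction. Thus
\[
\|M_nW_n^{-1/2}\|_2\le(3U_{\ell_n})^{1/2}+e^{-c\sqrt n}\sum_{t\le n}\|\varepsilon_t\|+\Big(\frac1n\sum_{t\le n}\|\varepsilon_t\|^2\Big)^{1/2}.
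\]
The right-hand side is $O(n^{1/6})$, and $s_n\sim n$. So condition \textbf{(a)} of Lemma \ref{det} holds.

If $(f_n)$ is as in condition \textbf{(b)}, then $|f_n|_n^2=o(n)$. Hence $P^\star f_n\to0$ by (\ref{kill}), and $\langle\bar V_{\ell_n}f_n,f_n\rangle=o(n)$. Iterating (\ref{rec2}), as was done with (\ref{rec}), gives $\Sigma^{1/2}\rho^{\star j}Q^\star f_n\to0$ for every $j$. Therefore $Q^\star f_n\to0$ weakly, and \textbf{(b)} holds. \hfill$\square$

\subsection*{Proof of Lemma \ref{carrier}}

Note that $\|S^n\|\le\sup_{k,t}c_{k,t+n}/c_{k,t}$.

\medskip\noindent\textbf{(m)} Choose $\beta\in(1/2,\alpha)$, and set
\[
b_k^{-2}=\sum_{j=1}^k\frac{4^{\beta(j-k)}}{m_{2^{j-1}}},\qquad k\ge1.
\]
Then $b_k^2\le m_{2^{k-1}}$ and $b_{k+1}\le2^\beta b_k$. By Cauchy condensation,
\[
\sum_k2^kb_k^{-2}=\sum_{i\ge0}2^{(1-2\beta)i}\sum_{j\ge1}\frac{2^j}{m_{2^{j-1}}}<\infty .
\]
Take $u_{k,t}=c_{k,t}=b_k\min\{1,(t+1)2^{-k}\}^\alpha$ and $\zeta_k=1$. Then $u_t=Su_{t-1}$ and $\|S^n\|\le(n+1)^\alpha$.

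Let $2^{r-1}\le t<2^r$. Only indices $k\ge r-2$ contribute to $u_t$. For $k\le r$, $c_{k,t}^2\le m_t$. For $k>r$, $c_{k,t}\le2^{(\beta-\alpha)(k-r)}b_r$. Hence $\|u_t\|^2=O(m_t)$. Also $u_0\in H$, since $c_{k,0}\le c_{k,1}$.

\medskip\noindent\textbf{(w)} For $k\ge2$, set $v_k^{-2}=\sum_{j=2}^k4^{j-k}w_{2^{j-2}}^{-2}$. As before, $v_k\le w_{2^{k-2}}$, $v_{k+1}\le2v_k$ and $\sum_kv_k^{-2}<\infty$. Take
\[
c_{k,t}=1+v_k\min\{1,(2^{1-k}t-1)_+\}.
\]
Then $c_{k,t+n}/c_{k,t}\le1+v_k\min\{1,2^{1-k}n\}$. Let $2^{r-2}\le n<2^{r-1}$. For $k\le r$, $v_k\le w_n$. For $k>r$, $2^{1-k}nv_k\le v_r\le w_n$. Thus $\|S^n\|\le2w_n$.

Let $(\tau_t)$ be independent symmetric signs. Put $z_{k,t}=0$ for $t<2^{k-2}$, and
\[
z_{k,t}=z_{k,t-1}+\mathrm i\,\tau_t\,\frac{z_{k,t-1}}{|z_{k,t-1}|},\qquad2^{k-2}\le t<2^{k-1},
\]
with $0/0=1$. Keep $z_{k,t}$ constant afterwards. Each step is perpendicular to the current position, so it increases $|z_{k,t}|^2$ by exactly one. The final value is therefore $2^{k/2-1}\zeta_k$, with $|\zeta_k|=1$.

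Take $u_{k,t}=c_{k,t}z_{k,t}$ and $b_k=2^{k/2-1}(1+v_k)$, so that $\sum_k2^kb_k^{-2}<\infty$. Since $c_{k,t}=1$ for $t\le2^{k-1}$,
\[
\eta_t=u_t-Su_{t-1}=\sum_{k\ge3}(z_{k,t}-z_{k,t-1})e_{k,t}.
\]
This sum has at most one nonzero term, and for that term $t\notin I_k$. The remaining properties follow. \hfill$\square$

\subsection*{Proof of Proposition \ref{lower}}

In this proof, operators are complex-linear and dimensions are complex. Gaussian vectors are centered and circular, so their laws are determined by their covariances and are invariant under multiplication by scalars of modulus one. Passing to the underlying real space preserves operator norms and the trace class.

Take $S,b_k,u,\eta$ from Lemma \ref{carrier}, and put $\rho_0=S$ and $X_0=u_0$. Let $G_k=H_1\oplus\dots\oplus H_k$, $G_0=\{0\}$ and $d_k=\dim G_k$. Denote by $P_k$ and $Q_k$ the orthogonal projections onto $H_k$ and $G_k$. For $\theta\in\{0,1\}$, let $S_\theta$ agree with $S$ on all basis vectors, except that $S_\theta e_2=\theta e_1$. Since $\|S\|\ge1$, we have $\|S_\theta^n\|=\|S^n\|$ for all $n$. For an operator $A$ and a sequence $y=(y_t)_{t\ge1}$, write
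\[
(\G_Ay)_t=\sum_{s=1}^tA^{t-s}y_s,\qquad t\ge0.
\]

\noindent\emph{Step 1: the innovations.} As $S_\theta$ is nilpotent on each $G_j$, the numbers
\[
\kappa_j=3\max_\theta\sum_{n\ge0}\|S_\theta^nQ_j\|,\qquad B=\sum_{k\ge3}|I_k|\,b_k^{-2}
\]
are finite. Choose $\sigma_1>\sigma_2>\dots>0$ small enough, one after another, that
\begin{equation}\label{sigma}
B^{1/2}\sum_{j\ge1}\sigma_j\kappa_jd_j\le\frac\delta8,\qquad
4\|S\|\sum_{j\ge2}\kappa_j(2^{j+2}d_j)^{1/2}\frac{\sigma_j}{\sigma_{j-1}}\le\frac\delta4 .
\end{equation}
Let $(g_t)$ be i.i.d.\ Gaussian with covariance $\sum_j\sigma_j^2P_j$, independent of $u$. Set $\varepsilon_t=g_t+\eta_t$, and use the filtration generated by $(g_t,\eta_t)$. \textbf{Assumption A1} is clear. Since $1+\|\varepsilon_t\|^2\le3(1+\|g_t\|^2)$ and $g_t$ is symmetric, \textbf{Assumption A2} holds on the real space with the injective operator
\[
\Sigma=\tfrac13\E\big[(g_1\otimes g_1)/(1+\|g_1\|^2)\big].
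\]

\noindent\emph{Step 2: the operators.} For $k\ge3$, let $F_k$ be the finite-dimensional space of $G_{k-1}$-valued sequences supported on $I_k$, with the $\ell^2$ norm. Given $\Delta_k=(\Delta_{k,t})_t\in F_k$, define
\[
\Gamma e_1=\Gamma e_2=0,\qquad\Gamma e_{k,t}=\Delta_{k,t}/b_k .
\]
Then $\Gamma G_k\subset G_{k-1}$. If $\|\Gamma\|\le1/2$, put
\begin{equation}\label{rho}
T=I+\Gamma,\qquad\rho=TS_\theta T^{-1}=S_\theta+(\Gamma S_\theta-S_\theta\Gamma)T^{-1}.
\end{equation}
Every $G_k$ is invariant under $\rho$, and
\begin{equation}\label{props}
\rho e_2=\theta e_1,\qquad\|\rho^n\|\le3\|S^n\|,\qquad(\rho-S)G_k\subset G_{k-1}.
\end{equation}
Both $\G_\rho$ and $\G_S$ have norm at most $\kappa_j$ on $\ell^2(G_j)$. The restriction of $\rho$ to $G_{k-1}$ depends only on $\theta$ and $\Delta_3,\dots,\Delta_{k-1}$, and its power of order $2^{k+1}$ vanishes. This restriction is defined by (\ref{rho}), with the same bounds, as soon as $\|\Gamma Q_{k-1}\|\le1/2$.

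By Lemma \ref{carrier}, $\Gamma u_0=\Gamma\eta_t=0$. Hence $Tu_0=X_0$ and $Tu_t=\rho Tu_{t-1}+\eta_t$. The solution of (\ref{model}) is therefore
\begin{equation}\label{sol}
X=Tu+\G_\rho g=u+\sum_{k\ge3}\zeta_k\Delta_k+\G_\rho g .
\end{equation}
In particular, $\E\|X_n\|^2\le\frac94\E\|u_n\|^2+\sum_j\sigma_j^2\kappa_j^2d_j$. With (\ref{props}) and Lemma \ref{carrier}, this gives the stated growth bounds.

\medskip\noindent\emph{Step 3: the measures $\pi_\theta$.} Decompose
\[
g=g^\circ+\sum_{k\ge3}g^{[k]},\qquad g^{[k]}_t=\mathbf 1_{\{2^k\le t<2^{k+1}\}}Q_{k-1}g_t .
\]
These sequences involve disjoint sets of coordinates of $g$, so they are independent. Also, $P_jg^\circ_t=0$ for $t\ge2^{j+2}$. Let $\xi_k$ be independent standard Gaussian vectors in $F_k$, independent of $(g,u)$.

Fix $\theta$, and suppose that $\Delta_3,\dots,\Delta_{k-1}$ have been defined. Put $R_k=\G_\rho g^{[k]}$ if $\|\Gamma Q_{k-1}\|\le1/2$, and $R_k=0$ otherwise. By nilpotency, $R_k\in F_k$. Given the earlier $\Delta$'s, $R_k$ is Gaussian with some covariance $\Lambda_k$.

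Let $\bar\Lambda_k$ be the nonrandom operator on $F_k$ that acts at each time as $\sum_{j<k}\sigma_j^2\kappa_j^2Q_j$. The inputs $P_jg^{[k]}$, $j<k$, are independent. The $j$th has covariance at most $\sigma_j^2I$, and $\G_\rho$ maps it into $\ell^2(G_j)$ with norm at most $\kappa_j$. Hence $\Lambda_k\le\bar\Lambda_k$, and we may define
\begin{equation}\label{delta}
\Delta_k=(\bar\Lambda_k-\Lambda_k)^{1/2}\xi_k .
\end{equation}
The resulting $\Gamma$ is a function of $\theta$ and $(\xi_k)$ alone. It is thus independent of $(g,u)$.

The covariance of $\Delta_k$ is at most $\bar\Lambda_k$, so
\[
\E\|P_i\Gamma\|_2^2\le B\dim(H_i)\sum_{j\ge i}\sigma_j^2\kappa_j^2.
\]
Since $P_i\Gamma$ has rank at most $\dim H_i$, (\ref{sigma}) yields
\[
\E\|\Gamma\|_1\le\sum_i\big(\dim(H_i)\,\E\|P_i\Gamma\|_2^2\big)^{1/2}\le B^{1/2}\sum_j\sigma_j\kappa_jd_j\le\delta/8 .
\]
The event $\mathcal A=\{\|\Gamma\|_1\le1/2\}$ therefore has probability at least $1-\delta/4$. Let $\pi_\theta$ be the law of $\rho$ given $\mathcal A$. By (\ref{rho}), it is carried by $\rho_0+\Sc_1$. The law of $X$ given $\mathcal A$ is $\int\Prob_\rho\,\pi_\theta(d\rho)$.

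\medskip\noindent\emph{Step 4: a process whose law is free of $\theta$.} Put $\Xi_k=\zeta_k\Delta_k+R_k$, and condition on $u$, $g^\circ$ and $(\xi_j,g^{[j]})_{j<k}$. By (\ref{delta}) and circularity, the two summands are then independent Gaussian vectors, with covariances $\bar\Lambda_k-\Lambda_k$ and $\Lambda_k$. So the conditional law of $\Xi_k$ is Gaussian with covariance $\bar\Lambda_k$. Consequently, $u,g^\circ,\Xi_3,\Xi_4,\dots$ are independent, and their laws do not depend on $\theta$. Neither does the law of
\[
X^\ast=u+\sum_{k\ge3}\Xi_k+\G_Sg^\circ .
\]
At each time, at most two terms of the series are nonzero.

\medskip\noindent\emph{Step 5: comparison of $X$ and $X^\ast$.} Condition on $u$ and on $(\xi_k)$, with $\mathcal A$ holding. This fixes $\rho$ and leaves the law of $g$ unchanged. Put $h_t=(S-\rho)(\G_Sg^\circ)_{t-1}$. Then $\G_Sg^\circ=\G_\rho(g^\circ+h)$, since both sides solve the same recursion. By (\ref{sol}),
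\begin{equation}\label{compare}
X=Tu+\G_\rho g,\qquad X^\ast=Tu+\G_\rho(g+h).
\end{equation}

Write $h=\sum_{j\ge2}h^{(j)}$, where $h^{(j)}_t=(S-\rho)(\G_SP_jg^\circ)_{t-1}$; the term $j=1$ vanishes by (\ref{props}). The sequence $h^{(j)}$ is a function of $P_jg$ and has finite support. By (\ref{props}), it takes values in $G_{j-1}$. Moreover,
\[
\E\|h^{(j)}\|_{\ell^2}\le4\|S\|\,\kappa_j\sigma_j(2^{j+2}d_j)^{1/2}.
\]
For $2\le j\le J$, compare the sequences
\[
g+\sum_{i=j}^Jh^{(i)}\qquad\text{and}\qquad g+\sum_{i=j+1}^Jh^{(i)}.
\]
Given $(P_ig)_{i\ge j}$, they are two translates of the Gaussian sequence $Q_{j-1}g$, and they differ by the fixed sequence $h^{(j)}$. The real coordinates of $Q_{j-1}g$ are independent, with variances at least $\sigma_{j-1}^2/2$. For real Gaussian laws, $d_{TV}(N(0,I),N(v,I))\le\|v\|/\sqrt{2\pi}$. So the conditional distance is at most $\|h^{(j)}\|_{\ell^2}/\sigma_{j-1}$.

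Take expectations, sum over $j$, and use (\ref{sigma}). The laws of $g$ and $g+\sum_{j=2}^Jh^{(j)}$ are then at distance at most $\delta/4$. As $J\to\infty$, the second sequence converges to $g+h$ in the product space $H^{\mathbb N}$. Total variation is lower semicontinuous under weak convergence, so the same bound holds for $g$ and $g+h$.

By (\ref{compare}), and after integrating over $u$ and $(\xi_k)$, the laws of $X$ and $X^\ast$ given $\mathcal A$ are within $\delta/4$ of each other. Removing the conditioning on $\mathcal A$ changes the law of $X^\ast$ by at most $\delta/4$. Each mixture $\int\Prob_\rho\,\pi_\theta(d\rho)$ is thus within $\delta/2$ of the law of $X^\ast$. By Step 4, this proves (\ref{tv}). \hfill$\square$

\subsection*{Proof of Theorem \ref{main}}

If \textbf{(i)} holds, Theorem \ref{upper} and Corollary \ref{cor} give \textbf{(ii)} with $\widehat\rho_n$, and \textbf{(iii)} with $\langle\widetilde\rho_nx,y\rangle$.

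Suppose that \textbf{(i)} fails, and apply Proposition \ref{lower} with $\delta=1/2$. Its models belong to $\mathcal M$ and satisfy $\rho-\rho_0\in\Sc_1$. In Case (m), they also belong to the Gaussian subclass. Either \textbf{(ii)} or \textbf{(iii)} would provide statistics $\widehat\theta_n(X_0,\dots,X_n)$ that converge to $\theta$ in $\Prob_\rho$-probability, for $\pi_\theta$-almost every $\rho$. By dominated convergence,
\[
\int\Prob_\rho(\widehat\theta_n>1/2)\,\pi_\theta(d\rho)\to\theta,\qquad\theta=0,1 .
\]
This contradicts (\ref{tv}). \hfill$\square$

\end{document}
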